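# No Strength in Numbers: A Square-Root Barrier for Self-Information Weighted Federated Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) is expected to make up for small local datasets by recruiting many clients. To serve clients that never participate, Wu, Xu, Zeng, Wang and Liu weight each loss by the local self-information of its example, and each client by its local entropy. We determine how far the guarantees of this framework can be improved.

Suppose there are $k$ outcomes and $n$ samples per client. Two client populations can produce identically distributed data and still have different mean entropies. We prove that the largest possible difference $\omega$ satisfies $\omega e^{\omega}\asymp k/n^2$. This also determines the error of best polynomial approximation of entropy on the simplex, uniformly in degree and dimension.

For $M$ clients and a loss class of dimension $d$, the optimal uniform generalization gap and the optimal excess weighted risk both have order
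$$\log\Big(1+\frac{k}{n\min\{n,\log(e+Mn/d)\}}\Big)+\log k\cdot\min\Big\{1,\sqrt{\frac d{Mn}}\Big\}.$$
Thus no number of clients suffices when $n\ll\sqrt k$. When $n=k^\gamma$ with $1/2<\gamma<1$, a fixed small error takes $\exp(\Theta(k^{1-\gamma}))$ clients. An explicit reweighting of the local samples attains the rate.

## I. Introduction

Federated learning trains one model on many clients with different data distributions. The model is then also used by clients that took no part in training [2], [3]. For the ordinary risk, small local datasets are no obstacle: with one sample from each of $M$ random clients, a class of VC dimension $d$ generalizes at rate $\sqrt{d/M}$.

Wu et al. [1] argue that outcomes which are rare for a participant may be common elsewhere. They therefore multiply the loss at outcome $z$ of client $i$ by $\log(1/P_i(z))$. For losses in $[0,1]$ and equal client weights, their Theorem 1 bounds the gap between the joint weighted risk and the empirical risk by
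$$H(Z_1,\dots,Z_M)-\frac1M\sum_iH(Z_i)+\mathcal E+O\Big(\sqrt{\frac d{Mn}}\Big)\tag{1}$$
at fixed confidence. Here $\mathcal E$ sums a loss over all $k$ outcomes. This bound leads them to aggregation weights proportional to $e^{\hat H_i}$, where $\hat H_i$ estimates the entropy of client $i$.

Only the last term of (1) decreases with the amount of data. **If any statistic may replace the empirical risk, and any number of clients may be recruited, how small can the gap be made?**

**Motivation.** The self-information depends on an unknown local distribution. Estimating the entropy of a single client takes order $k/\log k$ samples [4]–[6]. A federation needs only an average over clients, so one might hope that many small datasets would do. We show that this succeeds down to order $\sqrt k$ samples per client, at an exponential cost in clients, and fails below that point.

**Contributions.**

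- We determine how much of the mean entropy is unidentifiable from $n$ samples per client. It has order $k/n^2$ when that ratio is small. It equals $\log(k/n^2)-\log\log(k/n^2)+O(1)$ when the ratio is large (Theorem 1).
- We give matching upper and lower bounds in $M,n,k,d$ for evaluating and for minimizing the weighted risk. They cover participating and non-participating clients (Theorem 2).
- We find the optimal replacement for (1). Below the square-root barrier, the worst-case order of its entropy term cannot be improved (Theorem 3).

## II. Related Work

Generalization to non-participating clients under the ordinary risk is studied in [2], [3]. The weighted risks below come from [1], which proves upper bounds only.

For one distribution, Valiant and Valiant [4] found the sample complexity $k/\log k$ of entropy estimation. Wu and Yang [5] and Jiao et al. [6] found the minimax error $k/(n\log k)+\log k/\sqrt n$ for $n\gtrsim k/\log k$. We use their principle of pairing polynomial approximation with moment matching, and a change of measure from [5]. Their lower bounds use Poissonization and approximately normalized vectors. With unboundedly many clients, any difference between two sampling laws is detectable, so we need exact matching at a fixed sample size.

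Populations of coins with few tosses each are studied in [7]–[9]. These works exhibit an identification limit and a logarithmic benefit from population size for $k=2$. Ahdritz et al. [10] estimate mean entropy from several labels per instance by recovering moments. Theorem 1 gives the necessary and sufficient number of labels for every alphabet size.

The closest result to Theorem 1 is by Bun, Kothari and Thaler [11]. They prove a $\tilde\Omega(\sqrt k)$ degree lower bound for approximating the entropy of a list to a certain constant accuracy. This locates the square-root threshold up to polylogarithmic factors. On the simplex, we remove those factors and determine the error at every degree.

Several of our tools are borrowed. Stick-breaking is classical [13], and dual witnesses supported on squares appear in [12]. Our estimator adds a correction to Zhang's [14]. Lemma 3 adapts an argument of Ivanisvili, van Handel and Volberg [15], combined with the type 2 property of VC classes [16].

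## III. Theoretical Framework

All proofs are in the appendix. Logarithms are natural. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal unless stated otherwise.

### A. Preliminaries

The sample space $\mathcal Z=\mathcal X\times\mathcal Y$ has at most $k$ outcomes. Write $\phi(p)=p\log(1/p)$, let $\phi(P)$ be the vector $(\phi(P(z)))_z$, and let $H(P)=\sum_z\phi(P(z))$.

The loss class $\mathcal G$ consists of the functions $g=\ell(h,\cdot):\mathcal Z\to[0,1]$. It has pseudo-dimension at most $d$, which for binary losses is the VC dimension. Put $\|v\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle g,v\rangle|$, so that $\|v\|_{\mathcal G}\le\|v\|_1$.

Client $i\le M$ has a source $Z_i\sim P_i$ and holds $n$ independent samples from it. As in [1], the sources are independent. A *population* $\Pi$ is a probability law on distributions.

**Definition 1 (Self-information weighted risks).** The semi-empirical and joint risks of [1], with equal client weights, are
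$$\mathcal L^{\rm par}(g)=\frac1M\sum_i\langle g,\phi(P_i)\rangle,\qquad
\mathcal L^{\rm joint}(g)=\mathbb E\Big[\frac1M\sum_ig(Z_i)\log\frac1{\prod_jP_j(Z_j)}\Big].$$
When the $P_i$ are drawn independently from $\Pi$, the risk of a non-participating client is
$$\mathcal L^{\rm new}(g)=\mathbb E_{P\sim\Pi}\langle g,\phi(P)\rangle.$$

**Definition 2 (Optimal gap and excess risk).** For each of these risks $\mathcal L$, let
$$\mathrm{Gap}=\sup_{\mathcal Z,\mathcal G}\ \inf_{\hat{\mathcal L}}\ \sup\ \mathbb E\sup_{g\in\mathcal G}|\hat{\mathcal L}(g)-\mathcal L(g)|,$$
$$\mathrm{Exc}=\sup_{\mathcal Z,\mathcal G}\ \inf_{\hat g}\ \sup\ \mathbb E\Big[\mathcal L(\hat g)-\inf_{g\in\mathcal G}\mathcal L(g)\Big].$$
The unlabelled supremum is over $P_1,\dots,P_M$, or over $\Pi$ for $\mathcal L^{\rm new}$. The procedures $\hat{\mathcal L}$ and $\hat g\in\mathcal G$ may be randomized and may read all the raw data.

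Minimizing $\hat{\mathcal L}$ shows that $\mathrm{Exc}\le2\,\mathrm{Gap}$. Lower bounds on these quantities apply to every aggregation and client selection rule.

**Definition 3 (Entropy ambiguity).** For populations on $k$ outcomes, let
$$\omega(n,k)=\sup\big\{\mathbb E_{\Pi_1}H(P)-\mathbb E_{\Pi_0}H(P):\ \mathbb E_{\Pi_0}P^{\otimes n}=\mathbb E_{\Pi_1}P^{\otimes n}\big\}.$$

The constraint says that the two populations agree on all polynomials in $P$ of degree at most $n$. By the Hahn–Banach and Riesz theorems, $\omega(n,k)/2$ is therefore the error of best uniform approximation of $H$ on the simplex by such polynomials.

### B. Federated Generalization

We first allow unlimited clients.

**Theorem 1 (Square-root barrier).** Let $n,k\ge2$ and $\lambda=k/n^2$. Then
$$\omega(n,k)\,e^{\omega(n,k)}\asymp\lambda.$$
In particular, $\omega\asymp\lambda$ for $\lambda\le6$, and $\omega=\log\lambda-\log\log\lambda+O(1)$ for $\lambda\ge6$.

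*Remark 1.* Identifying the mean entropy to within $\epsilon\le1/4$ takes $n\asymp\sqrt{k/\epsilon}$ samples per client. For large $\lambda$, there are two client types with the same data law whose ideal aggregation weights $e^H$ differ, in geometric mean, by a factor of order $\lambda/\log\lambda$. In an equal mixture of these types, every data-driven rule gives them the same expected total weight.

For finite federations, assume $k\ge4$, $1\le d\le k/4$ and $M,n\ge1$. Put $d'=\min\{d,M\}$ and
$$L_d=\min\Big\{n,\log\Big(e+\frac{Mn}d\Big)\Big\},\qquad B_d=\log\Big(1+\frac k{nL_d}\Big),$$
$$V=\log k\cdot\min\Big\{1,\sqrt{\frac d{Mn}}\Big\},\qquad V'=\log\frac k{d'}\cdot\sqrt{\frac{d'}M}.$$

**Theorem 2 (Optimal weighted generalization in FL).**
$$\mathrm{Gap}^{\rm par}\asymp\mathrm{Exc}^{\rm par}\asymp B_d+V,\qquad
\mathrm{Gap}^{\rm new}\asymp\mathrm{Exc}^{\rm new}\asymp B_d+V+V'.$$
The lower bounds hold for binary classification with the zero-one loss.

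*Remark 2.* The obstruction affects the choice of a model as well as its evaluation. The term $B_d$ depends on $M$ only through a logarithm, and it stops decreasing once that logarithm reaches $n$.

**Corollary 1 (Clients versus local samples).** There is a universal $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the guarantee $\mathrm{Exc}^{\rm par}\le\epsilon$ requires
$$n\ge c\sqrt{\frac k\epsilon},\qquad \log\Big(e+\frac{Mn}d\Big)\ge\frac{ck}{n\epsilon},\qquad Mn\ge\frac{cd\log^2k}{\epsilon^2}.$$
The same conditions with $C$ in place of $c$ are sufficient.

*Remark 3.* Fix $\epsilon$ and $\gamma$, let $n=k^\gamma$, and let $k\to\infty$. For $\gamma<1/2$, no federation suffices. For $1/2<\gamma<1$, the smallest sufficient federation has $\log M=\Theta(k^{1-\gamma})$.

We now return to the risk in (1).

**Theorem 3 (Optimal information-theoretic generalization gap).**
$$\mathrm{Gap}^{\rm joint}\asymp B_d+M(B_1+V).$$

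*Remark 4.* The entropy term of (1) has worst-case value $(M-1)\log k$. If $n\le k^\gamma$ for a fixed $\gamma<1/2$, every statistic has gap $\Omega_\gamma(M\log k)$. In general, as $M\to\infty$, the optimal gap per client has order $\log(1+k/n^2)$. Both lower bounds already hold for a single hypothesis.

## IV. Methods

The upper bounds use a reweighted local objective. Fix an integer $0\le r\le n-1$, and define
$$\Lambda=\frac{(n-1)r}2,\qquad c_j=\frac{\Lambda^j}{(2j)!},\qquad w(u)=\sum_{j=0}^rc_j(-u)^j,\qquad \kappa(t)=\frac{(1-t)^{n-1}}{w(-t)},$$
with $c_0=1$. Thus $w$ is a Taylor polynomial of $\cos\sqrt{\Lambda u}$. Let $\psi=\psi_0+\psi_1$, where both parts vanish at $0$ and, for $1\le j\le n$,
$$\psi_0(j)=\frac jn\sum_{q=j}^{n-1}\frac1q,\qquad
\psi_1(j)=\frac{(-1)^{j-1}}{\binom nj}\sum_{q=j}^rc_q\int_0^1t^{q-j}\kappa(t)\,dt.$$
Empty sums are zero. The part $\psi_0$ gives Zhang's estimator [14], and $\psi_1$ corrects it on outcomes seen at most $r$ times.

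**Count-based weighting.** Let $N_{iz}$ be the count of outcome $z$ at client $i$. Take $r=\lfloor L_d/4\rfloor$ and
$$\hat{\mathcal L}(g)=\frac1M\sum_i\sum_z\psi(N_{iz})\,g(z).\tag{2}$$

**Computation and communication costs.** Each client computes its weights once, from its own counts. It needs neither $k$ nor any other client's data. Some weights may be negative, so (2) need not preserve convexity of the loss. Our guarantees are statistical.

## V. Conclusion

Self-information weighting needs order $\sqrt{k/\epsilon}$ samples at each client, however large the federation. Above this threshold, we have determined the trade-off between clients and local samples up to universal constants, which we have not optimized. The results are worst-case and assume equal sample sizes and client weights. Unequal federations and structured local distributions remain open.

## Appendix

### A. Proof of Theorem 1

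We begin with two lemmas, one for each direction.

**Lemma 1 (Matching moments).** Let $L\ge1$ be an integer and $0<2m\le\beta\le1/(3L^2)$. Put $\zeta=\log(1+\beta/m)$ and $D=\zeta-\log\zeta-6$. There are laws $\nu_0,\nu_1$ on $\{0\}\cup[m,3\beta L^2]$ such that:

1. both have mean $m$, and their moments agree up to order $L$;
2. both have second moment at most $4m\beta L$;
3. $\int\phi\,d\nu_1-\int\phi\,d\nu_0\ge mD$.

*Proof.* Let $\eta=1/\zeta<1$. For $0\le j\le L$, put
$$x_j=m+\beta(j^2+\eta),\qquad \gamma_j=\binom{2L}{L+j}\Big/\binom{2L}L.$$
Set $a_0=1$ and $a_j=2\eta\gamma_j/(j^2+\eta)$ for $j\ge1$. Then $x_j\le3\beta L^2$ and $1\le A:=\sum_ja_j\le1+4\eta$.

For $b\in\{0,1\}$, define a probability law $\pi_b$ by placing mass $a_j/A$ at $x_j$ if $j\equiv b\pmod2$, and at $m$ otherwise. Then
$$\int f\,d(\pi_0-\pi_1)=\frac1A\sum_{j=0}^L(-1)^ja_j[f(x_j)-f(m)].\tag{3}$$
If $f$ is a polynomial of degree at most $L$, then $[f(x_j)-f(m)]/(j^2+\eta)$ is an even polynomial in $j$ of degree at most $2L-2$. The right side of (3) is a multiple of its $2L$-th finite difference, so it vanishes.

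Let $\nu_b$ be $(m/x)\pi_b(dx)$, with the remaining mass at $0$. Part 1 follows. Part 2 follows from
$$\int x\,d\pi_b\le m+\beta\eta(1+2L)\le4\beta L.$$

The difference in part 3 is $m$ times (3) with $f=\log$. The terms $a_j\log(x_j/m)$ decrease for $j\ge1$, because both $\gamma_j$ and $\log(1+y\beta/m)/y$ are decreasing. The term $j=1$ is at most $2\eta\zeta=2$. Hence the alternating sum is at least
$$\log(1+\eta\beta/m)-2\ge\zeta-\log\zeta-2.$$
Dividing this last quantity by $A\in[1,1+4/\zeta]$ lowers it by at most $4$. ∎

**Lemma 2 (Bias and sensitivity).** Let $Q(p)=\mathbb E\psi(\mathrm{Bin}(n,p))$, a polynomial of degree at most $n$. Write $\phi(p)-Q(p)=p\rho(p)$, and let $\tau=23/(n(r+1))$.

1. We have $\rho(1)=0$. For $0<p<1$ and $u=p/(1-p)$,
$$\rho(p)=(1-p)^{n-1}w(u)\int_0^1\frac{\kappa(t)}{u+t}\,dt.\tag{4}$$
2. We have $|\rho(p)|\le\log(1+\tau/p)$. Consequently, $\sum_z|\phi(P(z))-Q(P(z))|\le\log(1+k\tau)$.
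3. Among $n$ samples from $P$, let $N$ be the number equal to the first sample. Then
$$n^2\,\mathbb E[\psi(N)-\psi(N-1)]^2\lesssim\sigma^2:=\log^2k+(r+1)e^r\min\{1,k/n\}.$$

*Proof.* *Part 1.* Since $\psi(n)=0$, we have $\rho(1)=0$. Passing from $q-1$ to $q$ trials raises the expected harmonic number of a binomial count by $(1-(1-p)^q)/q$. Together with $\frac jn\binom nj=\binom{n-1}{j-1}$, this gives
$$\mathbb E\psi_0=p\sum_{q=1}^{n-1}\frac{(1-p)^q}q=p\int_0^1\frac{1-(1-p)^{n-1}(1-t)^{n-1}}{u+t}\,dt.$$
Next,
$$\frac{w(-t)-w(u)}{u+t}=\sum_{j=1}^r(-u)^{j-1}\sum_{q=j}^rc_qt^{q-j},$$
and therefore
$$\mathbb E\psi_1=p(1-p)^{n-1}\int_0^1\frac{(1-t)^{n-1}-\kappa(t)w(u)}{u+t}\,dt.$$
Subtracting both expectations from $\phi(p)=p\int_0^1dt/(u+t)$ gives (4).

*Part 2.* For $r\ge1$, consecutive Taylor polynomials of the cosine bracket it, so $|w(u)|\le1+c_ru^r$. Since $(2r)!\ge(2r/e)^{2r}$ and $e^2<8$,
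$$c_r\le\Big(\frac{n-1}r\Big)^r\le\binom{n-1}r.$$
Thus $|w(u)|\le(1+u)^{n-1}=(1-p)^{1-n}$. This also holds for $r=0$.

We have $0\le\kappa\le1$ and $\int_0^1\kappa\le1/n$. For $r\ge2$, the bound $w(-t)\ge(1+\Lambda t/5)^2$ also gives $\int_0^1\kappa\le5/\Lambda$. In all cases $\int_0^1\kappa\le\tau$. Since $u\ge p$ and $1/(p+t)$ decreases in $t$,
$$|\rho(p)|\le\int_0^\tau\frac{dt}{p+t}=\log(1+\tau/p).$$
Jensen's inequality bounds the sum over $z$.

*Part 3.* Using $c_q\le c_jc_{q-j}$, $(2j)!\ge j!\,j^j$ and $\binom nj\ge(n/j)^j$, we get
$$|\psi_1(j)|\le\frac{c_j}{n\binom nj}\le\frac{(r/2)^j}{n\,j!}\le\frac{e^{r/2}}n.$$
Also $\psi_1(j)=0$ for $j>r$. Direct subtraction gives $n|\psi_0(j)-\psi_0(j-1)|\le1+\log(n/j)$.

By exchangeability, $\mathbb E[n/N]$ is the expected number of distinct observed outcomes, so it is at most $k$. Concavity of $(1+\log y)^2$ on $[1,\infty)$ gives
$$\mathbb E(1+\log(n/N))^2\le(1+\log k)^2.$$
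Markov's inequality gives $\Pr(N\le r+1)\le(r+1)k/n$. These estimates prove the claim. ∎

**Lower bound.** For independent $U_2,\dots,U_k\in[0,1]$, set
$$R_i=\prod_{j>i}(1-U_j),\qquad P(i)=R_iU_i\ \ (i\ge2),\qquad P(1)=R_1.$$
This is exactly a probability vector, and it is affine in each $U_i$. Hence $P^{\otimes n}$ has degree at most $n$ in each $U_i$.

Under $\Pi_b$, draw $U_i$ from the law $\nu_b$ of Lemma 1 with $L=n$, $\beta=1/(3n^2)$ and mean $m_i$. Write $\zeta_i,D_i$ for the corresponding values in that lemma. The two populations have identical data laws. The chain rule gives
$$H(P)=\sum_{i\ge2}R_i[\phi(U_i)+\phi(1-U_i)].$$
Here $R_i$ is independent of $U_i$ and has the same mean under both populations. Since $0\le\phi(1-v)\le v$,
$$\omega\ge\sum_i\mathbb E[R_i]\,m_i(D_i-1).\tag{5}$$

First take every $m_i=\min\{1/k,e^{-20}\beta\}$. Then $D_i\ge10$ and $\mathbb ER_i\ge1/e$, so $\omega\gtrsim\min\{1,\lambda\}$.

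For $\lambda\ge6$, instead take $m_i=1/i$ when $i\ge6n^2$, and set the other $U_i$ to zero. For $i\ge6n^2$ we have $\mathbb ER_i=i/k$ and
$$\log(\lambda/3)+\log(i/k)\le\zeta_i\le\log\lambda.$$
Since $\sum_{i\le k}\log(i/k)\ge-k$, (5) yields
$$\omega\ge(1-6/\lambda)\log(\lambda/3)-\log\log\lambda-8\ge\log\lambda-\log\log\lambda-C.$$

**Upper bound.** The ambiguity is at most the oscillation of $H$ minus any polynomial of degree at most $n$. Lemma 2 with $r=n-1$ therefore gives $\omega\le2\log(1+23\lambda)$. This settles the case of bounded $\lambda$.

For large $\lambda$, keep $r=n-1$ and put $y=n^2p$. We claim that
$$|\rho(p)-\log^+(1/y)|\le C\qquad(0<p\le1).\tag{6}$$
Lemma 2 gives all of this except the lower bound on $\rho$ for $y\le1/4$. In that range, $u\le2p$ and $\Lambda u\le y$. Thus $w(u)\ge1-y/2$ and $(1-p)^{n-1}\ge1-y/2$. For $t\le n^{-2}$,
$$\kappa(t)\ge(1-nt)e^{-\Lambda t/2}\ge1-n^2t.$$
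By (4),
$$\rho(p)\ge(1-y)\int_0^{n^{-2}}\frac{1-n^2t}{2p+t}\,dt\ge(1-y)(\log(1/y)-2)\ge\log(1/y)-3,$$
which proves (6).

Write $p=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Fejér's identity shows that
$$K(p)=1-\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta}=\frac4n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\sin^2j\vartheta$$
is a polynomial in $p$ of degree $n-1$. It satisfies
$$\tfrac1{10}\min\{1,y\}\le K(p)\le\min\{1,y\}.$$
To see this, note that $\frac4n\sum_j(1-j/n)j^2=(n^2-1)/3$. The upper bound then follows from $\sin^2j\vartheta\le j^2p$. If $n\vartheta\le\pi/2$, the lower bound follows from $\sin^2j\vartheta\ge4j^2p/\pi^2$. Otherwise $y\ge2$, and $K\ge1-1/y\ge1/2$.

Let $T=\log\lambda$ and $f(p)=\log^+(1/y)+\frac T2K(p)$. The inequality $v\ge\log v$ gives $f\ge\log(T/20)$. For the upper bound on $f$, there are two cases.

- If $y\ge e^{-T/2}$, then $f\le T$.
- Otherwise $\frac T2K\le1$ and $\log(1/y)\le T+1/(kp)$.

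Summing over the support of $P$ gives
$$\log(T/20)\le\sum_zP(z)f(P(z))\le T+2.$$
By (6), this sum is within $C$ of
$$H(P)-\sum_z\Big[Q(P(z))-\frac T2P(z)K(P(z))\Big].$$
The subtracted polynomial has degree at most $n$, so $\omega\le T-\log T+C$. Together with the lower bound, this gives $\omega e^\omega\asymp\lambda$ for large $\lambda$. ∎

### B. Proof of Theorem 2

**Lemma 3 (Uniform Efron–Stein inequality).** Let $F(X)\in\mathbb R^{\mathcal Z}$ be a bounded function of finitely many independent variables. Let $X^{(j)}$ be $X$ with its $j$-th coordinate resampled. Then
$$\mathbb E\|F-\mathbb EF\|_{\mathcal G}\lesssim\Big(d\sum_j\mathbb E\|F(X)-F(X^{(j)})\|_1^2\Big)^{1/2}.$$

*Proof.* Fix vectors $v_j$ with $A^2=\sum_j\|v_j\|_1^2>0$. Define the probability measure $\mu(z)=A^{-2}\sum_j\|v_j\|_1|v_j(z)|$. Cauchy–Schwarz gives
$$\sum_j\langle f,v_j\rangle^2\le A^2\|f\|_{L_2(\mu)}^2.$$
By Haussler's theorem [17], the $L_1(\mu)$ covering number of $\mathcal G$ at radius $\epsilon\le1$ is at most $e(d+1)(2e/\epsilon)^d$. Its $L_2(\mu)$ covering number is therefore at most $(C/\epsilon)^{2d}$. For independent uniform signs $\varepsilon_j$, Dudley's entropy integral gives
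$$\mathbb E\Big\|\sum_j\varepsilon_jv_j\Big\|_{\mathcal G}\lesssim A\sqrt d.\tag{7}$$

Let $X'$ be an independent copy of $X$, and let $\xi_j$ be independent Bernoulli$(t)$ variables. Form $X^\xi$ by using $X'_j$ where $\xi_j=1$ and $X_j$ elsewhere. Let $\Delta_j$ be the change in $F(X^\xi)$ when $\xi_j$ is flipped.

Set $\chi_j=1/(2(1-t))$ if $\xi_j=0$, and $\chi_j=-1/(2t)$ otherwise. This variable has mean zero and variance $1/(4t(1-t))$. Differentiating the multilinear expectation over $\xi$ gives
$$F(X')-F(X)=\int_0^1\frac{d}{dt}\mathbb E_\xi F(X^\xi)\,dt=\int_0^1\mathbb E_\xi\sum_j\chi_j\Delta_j\,dt.$$
The family $(\Delta_j)$ is a function of $(X^\xi,X^{1-\xi})$. This pair is independent of $\xi$ and has the law of $(X,X')$. Condition on it, symmetrize the $\chi_j$, and apply (7) and Jensen's inequality. The lemma follows because $\int_0^1dt/\sqrt{t(1-t)}=\pi$. ∎

**Step 1: upper bound for participating clients.** If $d>Mn$, the zero estimate has error at most $\log k=V$. Otherwise use (2). Resampling one observation deletes one count and inserts another, so Lemmas 2 and 3 give
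$$\mathbb E\sup_g|\hat{\mathcal L}(g)-\mathcal L^{\rm par}(g)|\le\log(1+k\tau)+C\sigma\sqrt{\frac d{Mn}}.\tag{8}$$
The first term is $O(B_d)$, since $r+1\ge L_d/4$. By the arithmetic–geometric mean inequality,
$$\sigma\sqrt{\frac d{Mn}}\le V+\frac{\min\{1,k/n\}}{r+1}+(r+1)^2e^r\frac d{Mn}.$$
The middle term is $O(B_d)$. The last term is $O(V)$, because $(r+1)^2e^r\lesssim e^{2r}\le2\sqrt{Mn/d}$. Hence (8) is $O(B_d+V)$.

**Step 2: upper bound for non-participating clients.** It remains to bound $\mathbb E\sup_g|\mathcal L^{\rm par}(g)-\mathcal L^{\rm new}(g)|$. We use the elementary inequality
$$p\log^2(1/p)\lesssim\delta\log^2(1/\delta)\qquad(0<p\le\delta\le1/4).\tag{9}$$
Take $\delta=d'/k$. Split $\phi(P)=v^++v^-$ according to whether $P(z)>\delta$ or $P(z)\le\delta$.

Since $\|v^+\|_1\le\log(1/\delta)$, Lemma 3 and the trivial bound show that $v^+$ contributes at most
$$C\log(1/\delta)\min\{1,\sqrt{d/M}\}=CV'.$$
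By (9), $\|v^-\|_2^2\lesssim\delta\log^2(1/\delta)$. The expected $\ell_1$ deviation of its client average is therefore at most $(k\,\mathbb E\|v^-\|_2^2/M)^{1/2}\lesssim V'$.

**Step 3: the class for the lower bounds.** Let $s=\lfloor k/(4d)\rfloor$ and $J=sd$, so that $k/8\le J\le k/4$. Take $\mathcal X=\{0,\dots,J\}$ and $\mathcal Y=\{0,1\}$. There are $2J+2\le k$ outcomes.

Divide $\{1,\dots,J\}$ into $d$ blocks of size $s$. For $\theta\in\{0,1\}^d$, let $h_\theta$ predict $\theta_j$ on block $j$, and $0$ at input $0$. The zero-one loss class has $2^d$ members, so its dimension is at most $d$.

We use Assouad's lemma [18, Theorem 2.12] in the following form. If data laws indexed by adjacent $\theta$ are within total variation $1/2$, then every estimator has expected Hamming error at least $d/4$ for some $\theta$.

**Step 4: the terms $V$ and $V'$.** Give all clients the same distribution $P_\theta$. It has mass $7/8$ at $(0,0)$ and, for $x\ge1$,
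$$P_\theta(x,h_\theta(x))=\frac{1+\delta}{16J},\qquad P_\theta(x,1-h_\theta(x))=\frac{1-\delta}{16J},\qquad \delta=\tfrac12\min\Big\{1,\sqrt{\frac d{Mn}}\Big\}.$$
These masses are at most $1/k$, and there $\phi'\ge\frac14\log k$. Each wrong block thus costs at least $\delta\log k/(32d)$.

Adjacent data laws have Kullback–Leibler divergence at most $Mn\delta^2/(2d)\le1/8$. Pinsker's inequality and Assouad's lemma give $\mathrm{Exc}^{\rm par}\gtrsim V$ and $\mathrm{Exc}^{\rm new}\gtrsim V$.

For $V'$, use Step 3 with $d'$ blocks of size $s'=\lfloor k/(4d')\rfloor$, and let $\delta=\frac14\sqrt{d'/M}$. A client picks a uniform block $j$ and a label, which equals $\theta_j$ with probability $(1+\delta)/2$. It spreads mass $1/2$ uniformly over that block with that label, and puts the rest at $(0,0)$.

Each wrong block costs $\delta\log(2s')/(2d')$, and $\log(2s')\ge\frac13\log(k/d')$. Even if all the $P_i$ are revealed, adjacent laws have divergence at most $4M\delta^2/d'=1/4$. Hence $\mathrm{Exc}^{\rm new}\gtrsim V'$.

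**Step 5: the term $B_d$ for non-participating clients.** Return to $d$ blocks. Apply Lemma 1 with
$$L=\min\{n,\lceil3\log(e+Mn/d)\rceil\},\qquad\beta=\frac1{36nL},\qquad m=\min\{1/k,e^{-20}\beta\}.$$
The laws $\nu_b$ are supported in $[0,a]$, where $a=L/(12n)\le1/12$. Their second moments are at most $m/(9n)$. Also $L\le4L_d$ and $D\ge\zeta/2\ge10$. For either value of $m$,
$$kmD\gtrsim\log(1+k\beta)\gtrsim B_d.\tag{10}$$

To define $\Pi_\theta$, draw independent $U_x\sim\nu_1$ and $U'_x\sim\nu_0$ for $1\le x\le J$. Put $R_x=\prod_{j<x}(1-U_j-U'_j)$ and
$$P(x,h_\theta(x))=R_xU_x,\qquad P(x,1-h_\theta(x))=R_xU'_x,\qquad P(0,0)=R_{J+1}.\tag{11}$$

We have $\mathbb ER_x\ge1-2mJ\ge1/2$. Since $\phi(RU)=R\phi(U)+U\phi(R)$ and the two means agree,
$$\mathbb E\phi(R_xU_x)-\mathbb E\phi(R_xU'_x)\ge mD/2.$$
Each wrong block therefore adds at least $smD/2$ to $\mathcal L^{\rm new}$.

Next we compare data laws. Fix all the variables in (11) except one, called $U$. Then $P=P_0+U\Gamma$, where $P_0$ is a distribution and $\|\Gamma\|_1\le2$. The coefficient of $U^j$ in $P^{\otimes n}$ has $\ell_1$ norm at most $\binom nj2^j$. Switching the law of $U$ between $\nu_0$ and $\nu_1$ thus changes one client's data law, in total variation, by at most
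$$\frac12\sum_{L<j\le n}\binom nj2^jma^{j-1}\le\frac m{2a}\sum_{j>L}\Big(\frac{2ena}j\Big)^j\le6nm\,2^{-L}.$$
If $L=n$, the change is exactly zero.

Flipping a bit of $\theta$ amounts to $2s$ such switches at each client. If $L<n$, the total change is at most
$$12Msnm\,2^{-L}\le\frac{3Mn/d}{(e+Mn/d)^2}<\frac12.\tag{12}$$
Assouad's lemma and (10) give $\mathrm{Exc}^{\rm new}\ge JmD/8\gtrsim B_d$.

**Step 6: transfer to participating clients.** We show that $\mathcal L^{\rm par}$ is close to $\mathcal L^{\rm new}$ under (11). Replace one variable $U$ by an independent copy $\tilde U$. Since $\phi$ increases on $[0,a]$, the coordinate of $\phi(P)$ belonging to $U$ changes by at most
$$\phi(U)+\phi(\tilde U)\le(U+\tilde U)\log(1/m).$$

The later masses, including $P(0,0)$, change from $yq_z$ to $\tilde yq_z$. Here $y,\tilde y\in[5/6,1]$, $|y-\tilde y|=|U-\tilde U|$, and $q$ is a subprobability vector on fewer than $k$ outcomes. By the identity $\phi(yq)=y\phi(q)+q\phi(y)$, these coordinates of $\phi(P)$ change in total by at most $|U-\tilde U|(\log k+1)$.

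The full $\ell_1$ change is thus at most $3(U+\tilde U)\log(1/m)$. Its second moment is at most
$$\frac{4m\log^2(1/m)}n\lesssim\frac{\log^2k}{kn},$$
by (9) with $\delta=1/k$. The federation has at most $kM$ such variables. Lemma 3 and the trivial bound $\log k$ give
$$\mathbb E\sup_g|\mathcal L^{\rm par}(g)-\mathcal L^{\rm new}(g)|\lesssim V.\tag{13}$$

The two excess risks differ by at most twice this supremum. Hence $\mathrm{Exc}^{\rm par}\ge cB_d-CV$. Combined with $\mathrm{Exc}^{\rm par}\gtrsim V$, this gives $\mathrm{Exc}^{\rm par}\gtrsim B_d+V$. Since $\mathrm{Exc}\le2\,\mathrm{Gap}$, the theorem follows. ∎

### C. Proof of Corollary 1

For small $\epsilon$, Theorem 2 shows that the conditions
$$\frac k{nL_d}\lesssim\epsilon\qquad\text{and}\qquad\log k\sqrt{\frac d{Mn}}\lesssim\epsilon$$
are necessary. With smaller constants they are sufficient. Expanding the minimum in $L_d$ gives the three stated conditions. ∎

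### D. Proof of Theorem 3

Write $H_j=H(P_j)$. By independence,
$$\mathcal L^{\rm joint}=\mathcal L^{\rm par}+\mathcal C,\qquad \mathcal C(g)=\frac1M\sum_{i\ne j}\langle g,P_i\rangle H_j.$$

**Upper bound.** Let $\hat P_i$ be the empirical distribution of client $i$. Let $\hat H_j=\sum_z\psi(N_{jz})$, with $r=\lfloor L_1/4\rfloor$. Substitute both into $\mathcal C$ to obtain $\hat{\mathcal C}$. Then
$$\sup_g|\hat{\mathcal C}(g)-\mathcal C(g)|\le\frac1M\sum_i\Big|\sum_{j\ne i}(\hat H_j-H_j)\Big|+\Big\|\frac1M\sum_i(\hat P_i-P_i)\sum_{j\ne i}H_j\Big\|_{\mathcal G}.$$

Apply Lemmas 2 and 3 to the class $\{1\}$. The first term has mean at most $M\log(1+k\tau)+C\sigma\sqrt{M/n}$. This is $O(M(B_1+V))$, by the calculation after (8) with $d=1$.

The second term is at most $M\log k$, and one sample changes its vector by at most $2\log k/n$ in $\ell_1$. By Lemma 3, its mean is $O(MV)$. Therefore
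$$\mathbb E\sup_g|\hat{\mathcal C}(g)-\mathcal C(g)|\lesssim M(B_1+V).\tag{14}$$
Adding the estimator of Theorem 2 proves the upper bound.

**Lower bound.** Write $G=\mathrm{Gap}^{\rm joint}$. We obtain the three terms in turn.

First, use the distributions $P_\theta$ of Step 4. Their entropy is at least $\frac18\log k$, and a wrong block adds $\delta/(8d)$ to the ordinary risk. It therefore adds at least
$$\frac{\delta\log k}{32d}+(M-1)\frac{\delta\log k}{64d}\ge\frac{M\delta\log k}{64d}$$
to the joint risk. Assouad's lemma gives $G\gtrsim MV$.

Second, take $\mathcal G=\{1\}$, for which $\mathcal L^{\rm joint}=\sum_iH_i$. Use (11) with the parameters for $d=1$. For $b\in\{0,1\}$, let population $b$ draw all $2J$ variables from $\nu_b$. By (12), the two federations have data laws within total variation $1/2$. The chain rule reads
$$H(P)=\sum_xR_x[\phi(U_x)+\phi(U'_x)+\phi(1-U_x-U'_x)].$$
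So the two mean entropies differ by at least $Jm(D-1)\gtrsim B_1$. By Le Cam's two-point bound, every estimator of the mean entropy has expected error at least $cB_1$ under one of the populations.

The proof of (13) applies unchanged to these populations. It shows that $M^{-1}\sum_iH_i$ deviates from its mean by $O(V)$ in expectation. Hence $G\ge M(cB_1-CV)$. With the first bound, this gives $G\gtrsim M(B_1+V)$.

Third, subtracting $\hat{\mathcal C}$ turns any estimator of $\mathcal L^{\rm joint}$ into an estimator of $\mathcal L^{\rm par}$. Theorem 2 and (14) give
$$B_d\lesssim G+M(B_1+V)\lesssim G.\qquad∎$$
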